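\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M}
\newcommand{\A}{\mathbb A}
\newcommand{\x}{\bm x}
\newcommand{\z}{\bm z}
\newcommand{\tr}{\operatorname{tr}}

\title{A Square-Root Law for Copy-Based Variable Selection\\ in Sparse Additive Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable selection methods for high-dimensional Bayesian optimization, such as Dropout and MCTS-VS, optimize a subset of the variables and fill in the others from earlier points. Their regret bounds charge for every important variable left out. We determine how quickly these variables can be found under sparse additive Gaussian process priors. Suppose that on average $s$ of the $D$ variables are valid, with $6\le s\le D/24$, and that the noise variance is $\kappa\ge s$ times the variance of one variable's effect. A method that selects at most $d$ variables per evaluation and copies the rest from an earlier point needs $\Omega(T^*)$ evaluations to name $3s$ variables with expected recall $1/2$, where $T^*=\max\{\sqrt{\kappa sD/d},\,D/d,\,\kappa\}$. A tree search needs only $O(T^*+\kappa\log^2(2D/s))$. For $\kappa=s$ and $d=3s$, the complexity is therefore $\Theta(\sqrt{sD}+D/s)$, which is always $\Omega(D^{2/3})$, while $O(s\log^2 D)$ unrestricted evaluations suffice. For linear priors, we also determine the optimal Bayesian regret of these methods up to logarithmic factors, and show that averaging earlier points does not improve it. Under a condition on the initial design, the square-root bound on recall extends to the best-$k$ fill-in, with a loss polynomial in $k$ and logarithmic in the budget.
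\end{abstract}

\section{Introduction}

Many design and tuning tasks require maximizing a function whose evaluations are costly and noisy. Bayesian optimization (BO) models the function by a Gaussian process (GP) and uses the posterior to place the next evaluation~\cite{gpucb}. When the dimension $D$ is large, this requires additional structure, such as an additive decomposition~\cite{add} or a low-dimensional embedding~\cite{rembo}.

Variable selection is a direct way to use such structure. Each iteration optimizes a subset of the variables, and a ``fill-in'' strategy supplies the others. Dropout~\cite{dropout} draws the subset at random. Song, Xue, Huang and Qian~\cite{mctsvs} learn it with a search tree, in a method called MCTS-VS. They also give a regret bound for general variable selection. Its last term, which we call the \emph{residual}, adds up the importance of the variables left out. Accordingly, they judge a method by its \emph{recall}, the fraction of valid variables that it selects, and they note that their measured recall of $0.35$ to $0.433$ leaves room for improvement. However, the evaluations that must reveal the valid variables are themselves restricted by the selection. How fast can the recall grow, and how much of the residual can a better selection rule remove?

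In this paper, we answer the first question for sparse additive GP priors and the second for linear priors. We consider methods that select at most $d$ variables per evaluation and copy the others from an earlier point. Let $s$ be the expected number of valid variables, $\alpha^2$ the variance of the effect of one of them, and $\eta^2=\kappa\alpha^2$ the noise variance. Both answers depend on
\begin{equation}\label{eq:Tstar}
T^*=\max\{T_d,\ D/d,\ \kappa\},\qquad\text{where}\quad T_d=\sqrt{\kappa sD/d}.
\end{equation}
We prove that any $m$ variables chosen after $T$ evaluations have expected recall at most $2m/D+9T/T^*$, and that the expected regret grows linearly for $\Omega(T^*)$ evaluations. This holds for every selection rule, surrogate model and acquisition function. The terms $D/d$ and $\kappa$ are elementary. The new term is $T_d$, which can be polynomially larger: for $\kappa=s=D/d$, it equals $s^{3/2}$.

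For $\kappa\ge s$, we give a method that attains constant recall in $O(T^*+\kappa\log^2(2D/s))$ evaluations. On linear priors, its expected regret is $\tilde O(\alpha s\min\{T,T^*\})$, which matches the lower bound. Thus, on these priors and up to logarithmic factors, the residual can be cut off at time $T^*$ and no earlier.

We also treat the two history-based fill-in strategies of~\cite{mctsvs}. For linear priors, averaging earlier points obeys the same lower bounds. Best-$k$ sampling obeys the square-root bound on recall with $d$ replaced by $O(kd+k^2\log(2kT))$, provided that the initial design is uninformative about most variables.

\section{Background}

\subsection{Bayesian Optimization}

The goal is to maximize $f$ over $[0,1]^D$. A query $\x^t$ returns $y^t$, the value $f(\x^t)$ plus independent $\mathcal N(0,\eta^2)$ noise, where $\eta>0$. The cumulative regret is $R_T=\sum_{t=1}^T(\max f-f(\x^t))$. We write $[D]=\{1,\dots,D\}$. Expectations are over the prior, the noise and the method, and $\tilde O$ and $\tilde\Theta$ hide powers of $\log(2DT)$.

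\subsection{Variable Selection}

A variable selection method starts from $\x^0=\bm 0$. At iteration $t$, it chooses a set $\M_t\subseteq[D]$ and the values $\x^t_{\M_t}$. We allow these to be arbitrary measurable, randomized functions of the past, and the method may know the prior.

\textbf{Fill-in Strategies.} The \emph{copy} strategy takes the unselected values from one point $\x^u$, $0\le u<t$, of the method's choice. It includes Dropout-Copy~\cite{dropout}. The \emph{average} strategy takes them from a convex combination of earlier points, and includes the average best-$k$ strategy of~\cite{mctsvs}. The \emph{best-$k$} strategy, the default in MCTS-VS, keeps a pool of the $k$ points with the largest observations, or all points if there are fewer. Each unselected coordinate is taken from an independently and uniformly chosen member of the pool.

\textbf{Regret Bounds.} For GP-UCB on the selected variables, Theorem~4.2 of~\cite{mctsvs} states the high-probability bound
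\begin{equation}\label{eq:source}
R_T\le\sqrt{C_1T\beta_T^*\gamma_T}+2\max_i\alpha_i^*+2L\sum_{t=1}^T\sum_{i\notin\M_t}\alpha_i^* .
\end{equation}
The first term is the usual one for GP-UCB~\cite{gpucb}. In the residual, $\alpha_i^*L$ bounds $|\partial f/\partial x_i|$, and $L=O(\sqrt{\log D})$ at fixed confidence. Related bounds appear in~\cite{dropout,vsbo}. They are upper bounds, and do not say how small a rule that must learn the important variables can make the residual. Our proofs do not use Eq.~\eqref{eq:source}.

\textbf{Other Approaches.} Hierarchical sampling~\cite{chen} and group testing~\cite{gtbo} find valid variables by changing many coordinates at once. BONSAI~\cite{bonsai} prunes deviations from a fixed default point, and~\cite{sparsify} studies linear bandits with sparse actions. Copying is a weaker restriction than sparsity, because changes accumulate and every point can be reached in $\lceil D/d\rceil$ steps.

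\subsection{Adaptive Sensing and Screening Designs}

The closest lower bounds that we know are those for adaptive sensing~\cite{acd,castro}; see~\cite{constrained} for measurements drawn from a fixed ensemble. In our notation, locating effects of size $\alpha$ in a sparse linear model requires total energy $\sum_t\|\x^t\|^2=\Omega(\kappa D)$. A copying method can spend this energy in $O(\kappa+D/d)$ evaluations, so these bounds cannot give the term $T_d$. From~\cite{acd} we take the idea of comparing, for each variable, the models with and without it.

Our upper bound combines Hadamard weighing designs~\cite{hotelling} with sequential bifurcation~\cite{sb}, in the keep-and-bisect form of Malloy and Nowak~\cite{cass}. Ordering a fixed factorial design to minimize level changes is also a classical problem~\cite{cheng}. Here we need the best trade-off between level changes and evaluations over all adaptive designs.

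\section{HT-VS Method}

We first describe the method that matches the lower bound, Hadamard Tree Variable Selection (HT-VS). As in MCTS-VS, a tree node is a set of variables, and promising nodes are split. Nodes are scored in batches. A large batch lets many nodes share the same evaluations, while a small batch needs few coordinate changes. Balancing these two costs gives the square root in Eq.~\eqref{eq:Tstar}.

Let $f$ be additive, and fix two levels $u_-,u_+\in[0,1]$. Let $c_i$ be the change in $f$ when $x_i$ moves from $u_-$ to $u_+$, and let $c(\A)=\sum_{i\in\A}c_i$. HT-VS always copies from the preceding query. To \emph{move} to a point that differs in $n$ coordinates, it changes at most $d$ at a time and spends $\lceil n/d\rceil$ evaluations. Its first move sets all variables to $u_-$.

\subsection{Details of HT-VS}

The subroutine \textsc{Score}$(\nu,n)$ takes $G\ge2$ disjoint nodes that contain at most $n$ variables in total, all at level $u_-$. Nodes may also contain dummy variables, which have $c_i=0$, cost nothing to move and are not counted. Let $q$ be the smallest power of two with
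\[
q\ge\max\bigl\{2,\ \min\{G,\sqrt{\nu Gd/n}\}\bigr\},
\]
and let $W$ be the Sylvester--Hadamard matrix of order $q$. Divide the nodes into $\lceil G/(q-1)\rceil$ batches of at most $q-1$ nodes. Within a batch, assign to each node $\A_j$ its own non-constant column $j$ of $W$.

The batches are processed in turn. For each row $a$, move the variables of $\A_j$ to $u_+$ if $W_{aj}=1$ and to $u_-$ otherwise. Then evaluate this point $\lceil4\nu/q\rceil$ more times, and let $\bar y_a$ be the mean. After the last row, move the batch back to $u_-$ and set
\[
\hat c(\A_j)=\frac2q\sum_{a=1}^qW_{aj}\bar y_a .
\]
The score of a node is $|\hat c(\A)|$. Algorithm~\ref{alg} gives the tree search, where $\nu(\Delta,\delta)=8(\eta/\Delta)^2\log(2/\delta)$.

\begin{algorithm}[h]
\caption{HT-VS}\label{alg}
\textbf{Parameters:} set $V\subseteq[D]$ of variables at level $u_-$, integer $\bar s\ge1$, resolution $\Delta>0$, error $\epsilon\in(0,1)$\\
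\textbf{Process:}
\begin{algorithmic}[1]
\STATE Let $G=2\lceil4\bar s/\epsilon\rceil$, and let $H\ge0$ be the least integer with $G2^H\ge D$;
\STATE Pad $V$ with dummies to size $G2^H$, and split it uniformly at random into $G$ equal nodes;
\FOR{$h=0:H$}
\STATE Run \textsc{Score}$(\nu(\Delta,\delta_h),\,2D/2^h)$ on the current nodes, where $\delta_h=\epsilon^22^{-h}/88$;
\STATE If $h<H$, keep the $G/2$ nodes with the highest scores and split each into equal halves
\ENDFOR
\STATE Return the non-dummy variables in the $3\bar s$ singleton nodes with the highest scores
\end{algorithmic}
\end{algorithm}

To minimize regret over a horizon $T$, we use a \emph{phased} version. Set $\delta=(2DT)^{-5}$, $\bar s=s+\lceil3\log(1/\delta)\rceil$ and $V=[D]$. Phase $\ell=0,\dots,\lceil\log_2T\rceil$ has resolution $\Delta_\ell=\alpha2^{-\ell}$ and repeats the following steps $\lceil\log(1/\delta)\rceil$ times.
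\begin{enumerate}
\item Run Algorithm~\ref{alg} with parameters $(V,\bar s,\Delta_\ell,1/2)$.
\item Run \textsc{Score}$(\nu(\Delta_\ell,\delta),D)$ on the returned singletons, padded to $3\bar s$ nodes.
\item Remove from $V$ each returned variable with $|\hat c(\{i\})|>\Delta_\ell/2$. Fix it at $u_+$ if the estimate is positive, and at $u_-$ otherwise.
\end{enumerate}
After the last phase, the method repeats its current point.

\section{Theoretical Analysis}

We analyze the following family of priors. All proofs are in Appendix~\ref{app}.

\begin{assumption}\label{ass}
Let $s\in[D]$. Each index belongs to the valid set $S$ independently with probability $p=s/D$, and $f(\x)=\sum_{i\in S}g_i(x_i)$. The $g_i$ are independent of each other and of $S$. Each is a copy of a centered GP $g$ on $[0,1]$ with continuous paths, $g(0)=0$, and $\alpha^2=\max_{u,v}\E(g(u)-g(v))^2>0$.
\end{assumption}

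Such a process has an almost surely uniformly convergent expansion $g_i(u)=\alpha\langle\theta_i,\psi(u)\rangle$, where $\theta_i$ is a sequence of independent standard normal variables~\cite[Section~3.1]{adler}. The feature map $\psi:[0,1]\to\ell_2$ satisfies $\psi(0)=0$ and $\max_{u,v}\|\psi(u)-\psi(v)\|=1$. HT-VS uses levels $u_-,u_+$ that attain this maximum. The prior has \emph{rank one} if $\psi$ is real-valued, and is \emph{linear} if $\psi(u)=u$.

Let $F^*=\E\max f=s\,\E\max g$. Then
\begin{equation}\label{eq:F}
F^*\ge s\,\E\max\{g(u_-),g(u_+)\}=\alpha s/\sqrt{2\pi}.
\end{equation}
The \emph{expected recall} of a random set $\M$ is $\E|\M\cap S|/s$. A uniformly random set of size $m$ has expected recall $m/D$. Throughout, $d\in[D]$, $\kappa=\eta^2/\alpha^2$, and $T_d,T^*$ are as in Eq.~\eqref{eq:Tstar}.

\textbf{Recall Analysis.} The main theorem limits both the recall and the attainable function value.

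\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, consider a method with $|\M_t|\le d$ for all $t$. Suppose that it uses the copy strategy, or that it uses the average strategy and the prior is linear. Let a set $\M$ of at most $m$ variables and a point $\hat\x\in[0,1]^D$ be chosen from the first $T$ evaluations. Then
\begin{equation}\label{eq:lower}
\frac{\E|\M\cap S|}{s}\le\frac{2m}{D}+\frac{9T}{T^*},
\qquad
\E f(\hat\x)\le13F^*\sqrt{\frac{T}{T^*}} .
\end{equation}
Consequently, $\E R_T\ge\frac12F^*\min\{T,T^*/676\}$.
\end{theorem}

Taking $\M=\M_{T+1}$ bounds the recall of the method itself. The theorem also extends to larger subsets. A query with $|\M_t|>d$ can be reached through $\lceil|\M_t|/d\rceil$ queries that each set at most $d$ coordinates, with the intermediate observations ignored. Hence Eq.~\eqref{eq:lower} holds with $2T$ in place of $T$ if only the average of $|\M_1|,\dots,|\M_T|$ is at most $d$ on every run. It holds with $T+n_0\lceil D/d\rceil$ in place of $T$ if the method also gets $n_0$ arbitrary initial points.

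\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds and $\kappa\ge s$.
\begin{enumerate}
\item[(i)] For $\epsilon\in(0,1)$, HT-VS with parameters $([D],s,\epsilon\alpha/2,\epsilon)$ returns at most $3s$ variables with expected recall at least $1-\epsilon-e^{-s/3}$. It uses at most $C_\epsilon(T^*+\kappa\log^2(2D/s))$ evaluations, where $C_\epsilon$ depends only on $\epsilon$.
\item[(ii)] If the prior has rank one, phased HT-VS satisfies $\E R_T=\tilde O(\alpha s\min\{T,T^*\})$.
\end{enumerate}
\end{theorem}

The condition $\kappa\ge s$ says that the total variance $s\alpha^2$ of the effects is at most the noise variance. The case $\kappa=s$ corresponds to normalizing both to one. Taking $m=3s$ and $\epsilon=1/4$ in the two theorems gives the following.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, let $\kappa\ge s$ and $6\le s\le D/24$. Let $T_{1/2}$ be the least budget with which a copying method with $|\M_t|\le d$ can name at most $3s$ variables with expected recall at least $1/2$. Then, for an absolute constant $C$,
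\[
T^*/36\le T_{1/2}\le C\bigl(T^*+\kappa\log^2(2D/s)\bigr).
\]
For $\kappa=s$, this gives $T_{1/2}=\Theta(\sqrt{sD}+D/s)=\Omega(D^{2/3})$ if $d=3s$, and $T_{1/2}=O(s\log^2(2D/s))$ if $d=D$.
\end{corollary}

The best-$k$ strategy can produce a point far from every earlier point, but only if its pool is diverse. The next theorem shows that sampling from the pool limits the diversity that the selected variables can create.

\begin{theorem}\label{thm:bestk}
Under Assumption~\ref{ass}, let a method first evaluate a finite nonempty design drawn independently of $(S,g_1,\dots,g_D)$. Suppose that for each $i$, with probability at least $1-\rho$, every initial point $\x$ has $\psi(x_i)=0$. The method then makes $T\ge1$ evaluations with $|\M_t|\le d$ and the best-$k$ strategy, and names a set $\M$ of at most $m$ variables. For every $\delta\in(0,1)$,
\[
\frac{\E|\M\cap S|}{s}\le\frac{2m}{D}+9T\sqrt{\frac{w}{\kappa sD}}+\rho+\delta,
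\qquad w=\max\{2kd,\ 8k^2\log(kT/\delta)\}.
\]
\end{theorem}

The design $\{\bm0\}$ satisfies the condition with $\rho=0$ for every prior. A Latin hypercube design of $n_0$ points, as used in MCTS-VS, satisfies it whenever $\psi$ vanishes on $[0,1-\rho/n_0]$. We do not claim that Theorem~\ref{thm:bestk} is tight.

\textbf{Regret Analysis.} Let the prior have rank one and $\kappa\ge s$. By Theorem~\ref{thm:lower}, Theorem~\ref{thm:upper}(ii) and Eq.~\eqref{eq:F}, the optimal expected regret among copying methods with $|\M_t|\le d$ is
\begin{equation}\label{eq:regret}
\tilde\Theta\Bigl(\min\Bigl\{\alpha sT,\ \ \eta s^{3/2}\sqrt{D/d}+\alpha sD/d+\eta^2s/\alpha\Bigr\}\Bigr).
\end{equation}
For the linear prior, the same holds among averaging methods.

To compare with Eq.~\eqref{eq:source}, take the linear prior. Given $S$, it satisfies Assumption~4.1 of~\cite{mctsvs} with $a=1$ and $b=\sqrt2$, with importance at most $\alpha$ on $S$ and zero elsewhere. The residual is thus at most $2L\alpha|S|T$, which has mean $2L\alpha sT$. For $T\le T^*/676$, every method in Theorem~\ref{thm:lower} pays an $\Omega(1/L)$ fraction of this amount. Beyond $T^*$, the regret of HT-VS is only $\tilde O(\alpha sT^*)$, even when $d$ is much smaller than $s$ and the residual keeps growing linearly.

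\textbf{Computational Complexity Analysis.} In~\cite{mctsvs}, fitting a GP to $t$ points on $d$ variables is charged $O(t^3+t^2d)$, so a smaller $d$ makes each iteration cheaper. In the setting of Corollary~\ref{cor}, however,
\[
T_{1/2}^2\,d\ge\kappa sD/1296\qquad\text{for every }d .
\]
For $\kappa=s$, the choice $d=D$ already gives $T_{1/2}^2D=O(s^2D\log^4(2D/s))$. Thus, at the iteration where recall $1/2$ becomes possible, a smaller $d$ can reduce the term $t^2d$ by at most a polylogarithmic factor. This statement concerns that term only, and not the cost of maximizing the acquisition function.

\textbf{Insight.} The square root has a simple informal explanation. A copied query differs from each of its last $n$ ancestors in at most $nd$ coordinates. About $pnd$ of these are undiscovered valid variables, which contribute variance $\alpha^2pnd$. The mean of the ancestors' observations has noise variance $\eta^2/n$. For the best $n$, this mean predicts the new value with excess variance of order $\eta^2\sqrt{pd/\kappa}$. Each evaluation therefore gives about $\sqrt{pd/\kappa}=s/T_d$ nats on the undiscovered variables. The difficulty is that an adaptive method concentrates on variables that it suspects to be valid. The proof handles this with a separate stopping time for each variable.

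\section{Conclusion}

For sparse additive priors with $\kappa\ge s$, we have determined how many evaluations copy-based variable selection needs to find the valid variables, and for rank-one priors we have determined its optimal regret up to logarithmic factors. The dependence on the ambient dimension is polynomial even when the selected subset is large enough to hold all valid variables.

The lower bounds need a limit on the subset sizes. MCTS-VS as published selects about half of the variables at the root, so they constrain its variants with small subsets and do not show that MCTS-VS itself is slow. They also do not cover random fill-in. The optimal dependence on $k$ for best-$k$ sampling, and the rates for kernels with interactions, remain open.

\appendix

\section{Details of Theoretical Analysis}\label{app}

\subsection{Detailed Proof of Theorem~\ref{thm:lower}}

The case $T=0$ is immediate, so let $T\ge1$. Rescale so that $\eta=1$ and $\alpha^2=1/\kappa$. By conditioning on its internal randomness, we may assume that the method is deterministic. Then $\x^t$ is a function of $\bm y_{t-1}=(y^1,\dots,y^{t-1})^\top$.

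Let $z_i^t=\psi(x_i^t)$ and $\z^t=(z^t_1,\dots,z^t_D)$, so that $\z^0=0$. Let $Z_{i,t}:\ell_2\to\mathbb R^t$ have rows $\alpha z_i^1,\dots,\alpha z_i^t$. For $A\subseteq[D]$, define
\[
C_{A,t}=I+\sum_{j\in A}Z_{j,t}Z_{j,t}^\top,
\qquad
J_{i,t}=Z_{i,t}^\top C_{S\setminus\{i\},t}^{-1}Z_{i,t}.
\]
The operator $J_{i,t}$ has finite rank, so the traces and determinants below are well defined.

Given $f$, the density of $\bm y_t$ is $\prod_{u\le t}\phi(y^u-f(\x^u))$, where $\phi$ is the standard normal density. Fixing $\bm y_t$ also fixes the queries. Hence, given $S=A$, the marginal density and the posterior are given by the formulas for a fixed design. In particular, the marginal density $p_A(\bm y_t)$ is the $\mathcal N(0,C_{A,t})$ density evaluated at $\bm y_t$.

Let $\Lambda_{i,t}=p_{S\cup\{i\}}(\bm y_t)/p_{S\setminus\{i\}}(\bm y_t)$ and $\Lambda_{i,0}=1$. This ratio is measurable with respect to $\mathcal G_{i,t}=\sigma(\bm y_t,S\setminus\{i\})$. By Bayes' rule,
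\begin{equation}\label{eq:bayes}
P(i\in S\mid\mathcal G_{i,t})=\frac{p\Lambda_{i,t}}{p\Lambda_{i,t}+1-p}\le2p
\qquad\text{whenever }\Lambda_{i,t}\le2 .
\end{equation}
Call $i$ \emph{exposed} if $\Lambda_{i,t}>2$ for some $t\le T$. Let $\tau_i$ be the first such $t$, or $T$ if there is none. Define
\[
\Gamma_i=\log\det(I+J_{i,\tau_i}),\qquad \Gamma=\E\sum_{i\in S}\Gamma_i .
\]
Thus $\Gamma_i/2$ is the information gain on $g_i$ up to its exposure. Lemma~\ref{lem:info} reduces the theorem to a bound on $\Gamma$.

\begin{lemma}\label{lem:info}
For every algorithm, every set $\M$ with $|\M|\le m$ and every point $\hat\x$ determined by $\bm y_T$,
\[
\E|\M\cap S|\le2pm+3\Gamma,\qquad \E f(\hat\x)\le7.2\,F^*\sqrt{\Gamma/s}.
\]
\end{lemma}

\begin{proof}
Condition on $S$, and let $i\in S$. The posterior of $\theta_i$ at time $t$ is Gaussian with covariance $(I+J_{i,t})^{-1}$ and mean
$\mu_{i,t}=(I+J_{i,t})^{-1}Z_{i,t}^\top C_{S\setminus\{i\},t}^{-1}\bm y_t$.
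The Woodbury and determinant identities give
\begin{equation}\label{eq:lr}
2\log\Lambda_{i,t}=\mu_{i,t}^\top(I+J_{i,t})\mu_{i,t}-\log\det(I+J_{i,t}).
\end{equation}
Given $S$, the time $\tau_i$ is a bounded stopping time of the observations, so these formulas also hold at $\tau_i$. Write $\mu_i$ and $J_i$ for the stopped values. Apply the law of total variance to each coordinate of $\theta_i$ and sum. Since $v/(1+v)\le\log(1+v)$ for $v\ge0$, we obtain
\begin{equation}\label{eq:mu}
\E[\|\mu_i\|^2\mid S]=\E[\tr(J_i(I+J_i)^{-1})\mid S]\le\E[\Gamma_i\mid S].
\end{equation}

Suppose that $i$ is exposed. If $J_i$ has an eigenvalue above $1$, then $\Gamma_i>\log2$. Otherwise, Eq.~\eqref{eq:lr} gives $\|\mu_i\|^2>\log2$. By Markov's inequality and Eq.~\eqref{eq:mu},
\begin{equation}\label{eq:exposed}
\E|\{i\in S:i\text{ is exposed}\}|\le\frac{2}{\log2}\,\Gamma\le3\Gamma .
\end{equation}
The event that $i$ is in $\M$ and is not exposed belongs to $\mathcal G_{i,T}$. By Eq.~\eqref{eq:bayes}, the expected number of such $i$ in $S$ is at most $2p\,\E|\M|\le2pm$. This proves the first claim.

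For the second claim, note that $\|\psi(u)\|\le1$ because $\psi(0)=0$. If $i\in S$ is not exposed, then $\tau_i=T$ and
\[
\E[g_i(\hat x_i)\mid S,\bm y_T]=\alpha\langle\mu_i,\psi(\hat x_i)\rangle\le\alpha\|\mu_i\| .
\]
By Cauchy--Schwarz and Eq.~\eqref{eq:mu}, these variables contribute at most $\alpha\sqrt{s\Gamma}$ to $\E f(\hat\x)$. By Cauchy--Schwarz and Eq.~\eqref{eq:exposed}, the exposed variables contribute at most $\sqrt{3\Gamma s\,\E[(\max g)^2]}$.

The variance of the maximum of a continuous centered GP is at most its largest pointwise variance~\cite[Theorem~5.8]{blm}. Hence $\E[(\max g)^2]\le(F^*/s)^2+\alpha^2$. Eq.~\eqref{eq:F} gives $\alpha\le\sqrt{2\pi}F^*/s$, and the claim follows from $\sqrt{2\pi}+\sqrt{3(1+2\pi)}<7.2$.
\end{proof}

The quantities $\Gamma_i$ refer to different times. The next lemma bounds their sum by a single determinant, to which a variable contributes nothing after its own stopping time. It holds on every run.

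\begin{lemma}\label{lem:chain}
Let $U$ be any $T\times T$ lower triangular matrix with unit diagonal. Let $V_i$ be $UZ_{i,T}$ with all rows after row $\tau_i$ replaced by zero. Then
\[
\sum_{i\in S}\Gamma_i\le\log\det\Bigl(UU^\top+\sum_{i\in S}V_iV_i^\top\Bigr).
\]
\end{lemma}

\begin{proof}
Relabel $S$ as $\{1,\dots,n\}$ so that $\tau_1\le\dots\le\tau_n$, and let $B_j=UU^\top+\sum_{l=j}^nV_lV_l^\top$. Fix $j$, put $t=\tau_j$, and let the subscript $[t]$ denote the leading $t\times t$ block.

For $l\ge j$ we have $\tau_l\ge t$. Since $U$ is lower triangular, the first $t$ rows of $V_l$ equal $U_{[t]}Z_{l,t}$. Hence
\[
(B_{j+1})_{[t]}=U_{[t]}\,C_{\{j+1,\dots,n\},t}\,U_{[t]}^\top .
\]
Every positive definite matrix $B$ satisfies $(B^{-1})_{[t]}\succeq(B_{[t]})^{-1}$, by the Schur complement formula. As $V_j$ vanishes after row $t$,
\[
V_j^\top B_{j+1}^{-1}V_j
\succeq Z_{j,t}^\top C_{\{j+1,\dots,n\},t}^{-1}Z_{j,t}
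\succeq J_{j,t},
\]
where the last step uses $C_{\{j+1,\dots,n\},t}\preceq C_{S\setminus\{j\},t}$. Therefore
\[
\Gamma_j\le\log\det(I+V_j^\top B_{j+1}^{-1}V_j)=\log\det B_j-\log\det B_{j+1}.
\]
The sum over $j$ telescopes, and $\det B_{n+1}=\det(UU^\top)=1$.
\end{proof}

We now use the restriction on the queries. Write $\|\z\|_1=\sum_i\|z_i\|$. For $w>0$, call an algorithm \emph{$w$-local} if for each $t\ge1$ there is a probability vector $(P_{tu})_{0\le u<t}$, determined by $\bm y_{t-1}$, such that
\[
\Bigl\|\z^t-\sum_{u<t}P_{tu}\z^u\Bigr\|_1\le w .
\]
Since the range of $\psi$ has diameter $1$, both kinds of method in Theorem~\ref{thm:lower} are $d$-local. We construct $U$ by exponential smoothing~\cite{muth} along the ancestry of each query.

\begin{lemma}\label{lem:smooth}
For a $w$-local algorithm and $\lambda\in(0,1]$, there are probability vectors $(\pi^t_v)_{0\le v<t}$, determined by $\bm y_{t-1}$, such that $\bar\z^t=\sum_{v<t}\pi^t_v\z^v$ satisfies
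\[
\sum_{v=1}^{t-1}(\pi^t_v)^2\le\lambda,\qquad \sum_i\|z_i^t-\bar z_i^t\|^2\le w/\lambda\qquad\text{for all }t\ge1 .
\]
\end{lemma}

\begin{proof}
Let $e_u$ be the point mass at $u$. Set $\pi^0=e_0$, $\bar\z^0=\z^0$, and
\[
\pi^t=\sum_{u<t}P_{tu}\bigl(\lambda e_u+(1-\lambda)\pi^u\bigr).
\]
For $u\ge1$, the vector $\pi^u$ is supported on indices below $u$. So for $v\ge1$, the $v$-th entry of $\lambda e_u+(1-\lambda)\pi^u$ is $\lambda$ if $v=u$, and is at most $\pi^u_v$ otherwise. By induction, $\pi^t_v\le\lambda$ for all $v\ge1$, which gives the first inequality.

Next,
\[
\z^t-\bar\z^t=\Bigl(\z^t-\sum_{u<t}P_{tu}\z^u\Bigr)+(1-\lambda)\sum_{u<t}P_{tu}(\z^u-\bar\z^u).
\]
By induction, $\|\z^t-\bar\z^t\|_1\le w+(1-\lambda)w/\lambda=w/\lambda$. Each $z_i^t-\bar z_i^t$ is an average of differences of values of $\psi$, so its norm is at most $1$. This gives the second inequality.
\end{proof}

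Combining the last two lemmas with Eq.~\eqref{eq:bayes} gives the square-root bound.

\begin{lemma}\label{lem:sqrt}
Every $w$-local algorithm satisfies $\Gamma\le3T\sqrt{pw/\kappa}$.
\end{lemma}

\begin{proof}
Let $\omega=\sqrt{2pw/\kappa}$ and $\lambda=\min\{\omega,1\}$. In Lemma~\ref{lem:chain}, take $U_{tv}=-\pi^t_v$ for $1\le v<t$, and let $B$ be the matrix inside the determinant. Since $\z^0=0$, row $t$ of $UZ_{i,T}$ is $\alpha(z_i^t-\bar z_i^t)$. Thus
\[
\tr B\le T(1+\lambda)+\frac1\kappa\sum_{t=1}^T\sum_i\mathbf 1\{i\in S\}\,\mathbf 1\{t\le\tau_i\}\,\|z_i^t-\bar z_i^t\|^2 .
\]
The last two factors in each summand are $\mathcal G_{i,t-1}$-measurable, and $t\le\tau_i$ implies $\Lambda_{i,t-1}\le2$. By Eq.~\eqref{eq:bayes} and Lemma~\ref{lem:smooth},
\[
\frac{\E\tr B}{T}\le1+\lambda+\frac{2pw}{\kappa\lambda}=1+\lambda+\frac{\omega^2}{\lambda}\le(1+\omega)^2 .
\]
The inequality of arithmetic and geometric means gives $\log\det B\le T\log(\tr B/T)$. By Lemma~\ref{lem:chain} and Jensen's inequality, $\Gamma\le2T\log(1+\omega)\le2T\omega\le3T\sqrt{pw/\kappa}$.
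\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove Eq.~\eqref{eq:lower} with each of $T_d$, $\kappa$ and $D/d$ in place of $T^*$.

Lemma~\ref{lem:sqrt} gives $\Gamma\le3T\sqrt{pd/\kappa}=3sT/T_d$. Also, $C_{A,t}\succeq I$ implies $\Gamma_i\le\tr J_{i,\tau_i}\le T/\kappa$, so $\Gamma\le sT/\kappa$. The first two cases now follow from Lemma~\ref{lem:info}, since $7.2\sqrt3<13$.

For $D/d$, let $\M_{\le T}=\bigcup_{t\le T}\M_t$. Until $i$ is first selected, every query has $x_i=0$, so the run agrees with the run in which $g_i$ is deleted and the noise is unchanged. Hence the pair $(\mathbf 1\{i\in S\},g_i)$ is independent of the event $\{i\in\M_{\le T}\}$, and on the complement of this event it is independent of $(\M,\hat\x)$. It follows that
\[
\E|\M\cap S|\le p\,\E|\M\cup\M_{\le T}|\le p(m+dT).
\]
Variables outside $\M_{\le T}$ contribute zero to $\E f(\hat\x)$, so
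\[
\E f(\hat\x)\le p\,\E|\M_{\le T}|\;\E\max g\le F^*\min\{1,Td/D\}\le F^*\sqrt{Td/D}.
\]

Finally, apply Eq.~\eqref{eq:lower} to $\hat\x=\x^t$, which is chosen from $t-1$ evaluations. If $t-1\le T^*/676$, then $\E f(\x^t)\le F^*/2$. At least $\min\{T,T^*/676\}$ iterations $t\le T$ satisfy this condition, and the others have nonnegative regret.
\end{proof}

\subsection{Detailed Proof of Theorem~\ref{thm:upper}}

The first two lemmas hold for every fixed additive function. Lemma~\ref{lem:score} bounds the error and the cost of scoring.

\begin{lemma}\label{lem:score}
Given the past, each estimate $\hat c(\A)$ of \textsc{Score}$(\nu,n)$ is Gaussian with mean $c(\A)$ and variance at most $\eta^2/\nu$. For $\nu=\nu(\Delta,\delta)$, its error is at least $\Delta/2$ with probability at most $\delta$. The number of evaluations is $O(\sqrt{\nu Gn/d}+n/d+\nu+G)$.
\end{lemma}

\begin{proof}
Within a batch, $\bar y_a$ has mean $c_0+\sum_jc(\A_j)(1+W_{aj})/2$, where $c_0$ does not depend on $a$. The columns used are orthogonal to each other and to the constant column, so the estimates are unbiased. The $\bar y_a$ are independent with variance at most $\eta^2q/(4\nu)$. This gives the variance bound, and the Gaussian tail bound gives the error probability.

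Since $2\le q\le2G$, there are at most $4G/q$ batches. A batch with $n'$ variables needs $q+1$ moves of at most $n'/d+1$ evaluations each, and at most $4\nu+q$ further evaluations. The total is at most
\[
(q+1)n/d+16\nu G/q+10G .
\]
The choice of $q$ ensures $q\le2+2\sqrt{\nu Gd/n}$ and $G/q\le1+\sqrt{Gn/(\nu d)}$, which gives the stated cost.
\end{proof}

Lemma~\ref{lem:tree} follows one variable down the tree.

\begin{lemma}\label{lem:tree}
Algorithm~\ref{alg} uses
\[
O_\epsilon\Bigl(\frac\eta\Delta\sqrt{\bar sD/d}+D/d+\Bigl(\bar s+\frac{\eta^2}{\Delta^2}\Bigr)(H+1)^2\Bigr)
\]
evaluations. If at most $2\bar s$ variables in $V$ have $c_i\ne0$, then each $i\in V$ with $|c_i|\ge\Delta$ is returned with probability at least $1-\epsilon/2$.
\end{lemma}

\begin{proof}
We have $8\bar s/\epsilon\le G\le10\bar s/\epsilon$. By the minimality of $H$, the nodes at level $h$ contain at most $2D/2^h$ non-dummy variables. Also, $\nu(\Delta,\delta_h)=O_\epsilon((h+1)\eta^2/\Delta^2)$. Summing Lemma~\ref{lem:score} over $h$ gives the cost, because $\sum_h\sqrt{(h+1)2^{-h}}$ converges.

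The initial node of $i$ contains another variable with a nonzero coefficient with probability at most $2\bar s/G\le\epsilon/4$. Suppose that it does not, and that $i$ reaches level $h$. Its node $\A$ then has $|c(\A)|\ge\Delta$, so its score exceeds $\Delta/2$ except with probability $\delta_h$.

Every level retains at least $3\bar s$ nodes, and at most $2\bar s$ nodes have nonzero value. So a node with score above $\Delta/2$ is discarded only if at least $\bar s$ nodes of value zero also score above $\Delta/2$. By Markov's inequality, this has probability at most $G\delta_h/\bar s\le10\delta_h/\epsilon$. The total probability of losing $i$ is at most $\epsilon/4+\sum_h11\delta_h/\epsilon\le\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Under Assumption~\ref{ass}, $c_i\sim\mathcal N(0,\alpha^2)$ given $i\in S$, and $c_i=0$ otherwise.

(i) Given $i\in S$, the event $|c_i|<\epsilon\alpha/2$ has probability at most $\epsilon/2$. By the Chernoff bound, $|S\setminus\{i\}|\ge2s$ has probability at most $e^{-s/3}$. By Lemma~\ref{lem:tree}, the variable $i$ is therefore returned with probability at least $1-\epsilon-e^{-s/3}$. The cost follows from the same lemma, since $s\le\kappa$, $H+1=O(\log(2D/s))$, and the first move costs at most $\lceil D/d\rceil$.

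(ii) For a rank-one prior, $u_-$ and $u_+$ attain the two extremes of $\psi$. Variable $i$ thus contributes at most $|c_i|$ to the regret of any query, and contributes zero once it is fixed at the correct level. In particular, $\E R_T\le T\,\E\sum_i|c_i|\le\alpha sT$.

Call a run of all the phases \emph{good} if the following three conditions hold. First, $|S|\le2\bar s$. Second, every estimate of a non-dummy variable in step~2 of phase $\ell$ has error below $\Delta_\ell/2$. Third, every variable with $|c_i|\ge\Delta_\ell$ that is in $V$ at the start of phase $\ell$ is returned by step~1 at least once in that phase.

The first condition fails with probability at most $e^{-\bar s/3}\le\delta$. Each estimate in the second fails with probability at most $\delta$. When the first condition holds, Lemma~\ref{lem:tree} shows that a given variable violates the third in a given phase with probability at most $4^{-\log(1/\delta)}\le\delta$. By a union bound, the run is bad with probability $O(D\delta\log^2(2DT))=O((DT)^{-2})$. Since $\E(\sum_i|c_i|)^2\le\alpha^2D^2$, Cauchy--Schwarz shows that bad runs contribute $O(\alpha)$ to $\E R_T$.

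On a good run, every fixed variable is at its correct level, and all variables with $|c_i|\ge\Delta_\ell$ are fixed by the end of phase $\ell$. Each later query has regret at most $\sum_i|c_i|\mathbf 1\{|c_i|<\Delta_\ell\}$, and
\[
\E\sum_i|c_i|\mathbf 1\{|c_i|<\Delta_\ell\}\le\frac{s\Delta_\ell^2}{\alpha\sqrt{2\pi}}\le\alpha s4^{-\ell}.
\]
By Lemmas~\ref{lem:score} and~\ref{lem:tree}, the length of phase $\ell$ has the deterministic bound $\tilde O(2^\ell T_d+D/d+4^\ell\kappa)=\tilde O(4^\ell T^*)$. So each phase $\ell\ge1$ contributes $\tilde O(\alpha sT^*)$. The same holds for the first move and phase $0$, where the expected regret per query is at most $\alpha s$. There are $O(\log(2T))$ phases, and the queries after the last phase contribute at most $\alpha s$. Hence $\E R_T=\tilde O(\alpha sT^*)$.
\end{proof}

\subsection{Detailed Proof of Theorem~\ref{thm:bestk}}

Let $\mathbb I$ be the set of indices $i$ with $\psi(x_i)=0$ at all initial points, and define
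\[
\operatorname{dist}(\x,\x')=|\{i\in\mathbb I:\psi(x_i)\ne\psi(x_i')\}| .
\]
Let $\x^1,\dots,\x^T$ be the queries after the initial design, and let $\mathcal P_t$ be the pool used for $\x^t$. Then $\mathcal P_1$ has diameter zero and $\mathcal P_{t+1}\subseteq\mathcal P_t\cup\{\x^t\}$.

Lengler, Opris and Sudholt~\cite{los} found an equilibrium distance of order $kd$, when $kd\ll D$, for populations under unbiased mutation on a flat objective. We need a high-probability upper bound that allows arbitrary objectives and adaptive changes.

\begin{lemma}\label{lem:pool}
Given $S$, $g_1,\dots,g_D$ and the initial design, with probability at least $1-\delta$, the set $\mathcal P_t\cup\{\x^t\}$ has diameter at most $w$ for all $t\le T$.
\end{lemma}

\begin{proof}
Condition on the past, and suppose that $\mathcal P_t$ has diameter at most $w$. Generate $\x^t$ by sampling all coordinates of a point $\bm r$ from the pool and then overwriting those in $\M_t$. For $\x\in\mathcal P_t$, the distance $\operatorname{dist}(\bm r,\x)$ is a sum of independent Bernoulli variables with mean
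\[
\mu=\frac1{|\mathcal P_t|}\sum_{\x'\in\mathcal P_t}\operatorname{dist}(\x',\x)\le\Bigl(1-\frac1k\Bigr)w,
\]
because the term $\x'=\x$ vanishes. By Bernstein's inequality with $a=w/(2k)$,
\[
P\bigl(\operatorname{dist}(\bm r,\x)>\mu+a\bigr)\le\exp\Bigl(-\frac{a^2}{2\mu+2a/3}\Bigr)\le\exp\Bigl(-\frac{w}{8k^2}\Bigr)\le\frac{\delta}{kT}.
\]
Outside this event, $\operatorname{dist}(\x^t,\x)\le\mu+a+d\le w$, since $d\le w/(2k)$. A union bound over the pool and over the first iteration at which the claim fails completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bestk}]
Modify the method so that it aborts just before the first query that would violate the diameter bound of Lemma~\ref{lem:pool}. After aborting, it queries $\bm0$ and outputs the empty set. The lemma holds conditionally on $S$, so this lowers $\E|\M\cap S|$ by at most $\delta s$. Indices outside $\mathbb I$ contribute at most $\E|S\setminus\mathbb I|\le\rho s$.

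Now condition on the initial design, its observation noise, the internal randomness of the method and of the fill-in, and the pairs $(\mathbf 1\{i\in S\},g_i)$ for $i\notin\mathbb I$. These determine the initial observations and leave the prior on $\mathbb I$ unchanged. After subtracting the known components, the modified method is a deterministic algorithm for $\sum_{i\in S\cap\mathbb I}g_i$.

This algorithm is $w$-local. Indeed, on $\mathbb I$, the initial points and $\bm 0$ have feature vector $\z^0=0$, and each query before aborting differs from a member of the pool in at most $w$ features. Lemma~\ref{lem:sqrt} and the first claim of Lemma~\ref{lem:info} hold for any number of coordinates with inclusion probability $p$. They give
\[
\E|\M\cap S\cap\mathbb I|\le2pm+9T\sqrt{pw/\kappa}
\]
for the modified method. Adding $(\rho+\delta)s$ and dividing by $s=pD$ proves the theorem.
\end{proof}

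\end{document}
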